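# Improved global complexity for SUMT methods: Karmarkar's speed-up for every self-concordant barrier

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the linear algebra cost of SUMT (*Sequential Unconstrained Minimization Technique*) on convex programs in $n$ variables described by an arbitrary $\nu$-self-concordant barrier. We work in exact arithmetic and start near the central path. Newton path following visits $\mathcal O(\sqrt\nu L)$ iterates, $L$ being the logarithm of the required gap reduction, and factorizes a Hessian at each of them. Karmarkar's partial updating avoids most of this work for linear programs. We obtain the same saving without any structure in the barrier.**

First, we give a deterministic method which keeps the $\mathcal O(\sqrt\nu L)$ iterates and uses $\tilde{\mathcal O}((n+\sqrt{n\nu})L)$ Hessian–vector products in total, with $\mathcal O(n^2)$ operations per product. For $\nu=\mathcal O(n)$, a digit of accuracy thus costs as much linear algebra as a polylogarithmic number of Newton steps. For $\nu\le n$, both counts have the optimal dependence on $n$ and $\nu$ among deterministic black-box methods, up to logarithms.

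Second, a randomized variant trades products against parallel rounds. For $\nu=\Theta(n)$ and matrix multiplication exponent $\omega>2$, it lowers the expected linear algebra cost per digit from $n^{\omega+1/2}$ to $\tilde{\mathcal O}(n^{7/2-1/(\omega-1)})$.

## I. Introduction

Our subject is the convex program

$$\min\ c^tx\quad\text{subject to } x\in\bar X, \tag{1}$$

where the open convex set $X\subset\mathbb R^n$ is the domain of a $\nu$-self-concordant barrier $F$. The SUMT approach of Fiacco and McCormick [8] minimizes

$$\phi(x,\rho)=\frac{c^tx}{\rho}+F(x) \tag{2}$$

for decreasing values of $\rho$. Nesterov and Nemirovskii [22] proved that $\mathcal O(\sqrt\nu)$ Newton steps suffice to halve $\rho$.

On a dense problem, a factorization costs $\mathcal O(n^3)$ operations and a further solve only $\mathcal O(n^2)$. Dussault [6] exploited this gap near a regular solution, by means of high order and Shamanskii extrapolations, and also analyzed inexact solves. We ask the corresponding global question: how much linear algebra is needed to follow the whole trajectory?

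For linear programs with $\mathcal O(n)$ constraints, Karmarkar's partial updating [16] reduces the cost of halving $\rho$ from $n^{3.5}$ to $n^3$, as shown by Gonzaga [10] and Vaidya [24]. It rests on the fact that a short step changes few eigenvalues of the Hessian significantly. Further accelerations exploit the form of the barriers of linear and quadratic programming [3], [22, Ch. 8], or of semidefinite programming [13], [15], [23].

Two approaches treat the problem as a black box.

- The closest to ours is that of Vladu [25], who builds on Dunagan and Harvey [5]. It uses $\tilde{\mathcal O}(\sqrt{n\nu})$ very short steps per halving, with $\mathcal O(n^2)$ operations per gradient. It requires *strong* self-concordance [17], which bounds the variation of the Hessian in the Frobenius norm.
- Randomized cutting plane methods [14], [18] use $\tilde{\mathcal O}(n^3)$ operations, but call a separation oracle at $\tilde{\mathcal O}(n)$ successive points.

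For a general barrier, the premise of partial updating fails. Already for $-\log(1-\|x\|^2)$, a short step can change every eigenvalue of the Hessian by a constant factor.

We therefore do not track the Hessian. We maintain a running sum $P$ of those parts of past Hessians that an iterative solver has seen. This matrix only increases, and the growth of its determinant pays for all large eigenvalues. To deal with small eigenvalues, we add a small multiple of $P$ to the Newton matrix. The resulting error need not be small in the local norm, so the iterates may leave the usual neighborhood of the central path. Our main estimate, Theorem 3.2, shows that this error is harmless when it is carried into the next right hand side.

From a well centered point, and in exact arithmetic, we obtain the following bounds per halving of $\rho$.

1. A deterministic method uses $\mathcal O(\sqrt\nu)$ iterates and $\tilde{\mathcal O}(n+\sqrt{n\nu})$ Hessian–vector products, with $\mathcal O(n^2)$ operations per product (Theorem 4.4).
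2. Gradient differences may replace the products if bounds on the initial Hessian are known (Corollary 4.5). For $\nu\ge n$, this gives the bound of [25] without strong self-concordance.
3. For $1\le t\le\sqrt{\min(n,\nu)}$, a randomized method uses $\tilde{\mathcal O}(\sqrt\nu\,n/t)$ products in an expected $\tilde{\mathcal O}(\sqrt\nu\,t)$ parallel rounds (Theorem 5.2). Vladu [25] asked about such trade-offs, for gradient queries.

Section VI shows that deterministic black-box methods need $\Omega(\min(\sqrt\nu,n))$ points and $\Omega(n)$ queries. Section VII applies the results to non linear programs.

## II. SUMT with a self-concordant barrier

### A. Barrier and trajectory

We call $f$ *self-concordant* if it is $\mathcal C^3$ on an open convex set, tends to $+\infty$ at the boundary, has positive definite Hessians, and satisfies $|\nabla^3f(x)[u,u,u]|\le2\|u\|_x^3$. Here $\|u\|_M=(u^tMu)^{1/2}$, and $\|\cdot\|_x$, $\|\cdot\|_x^*$ correspond to $M=\nabla^2f(x)$ and to its inverse. A self-concordant $F$ is a *$\nu$-barrier*, with $\nu\ge1$, if $\|\nabla F(x)\|_x^*\le\sqrt\nu$ everywhere.

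*Assumption 2.1:* $F$ is a $\nu$-barrier with known $\nu$. The level sets of $c^tx$ in $\bar X$ are bounded. We are given $x^0$ and $\rho_0$ with $\|\nabla_x\phi(x^0,\rho_0)\|^*_{x^0}\le\frac12$.

We write $x(\rho)$ for the minimizer of Eq.(2). An *$\epsilon$-solution* is a feasible point whose value is within $\epsilon$ of the optimum, and $L=\log(2+\nu\rho_0/\epsilon)$.

### B. Basic properties

We measure distances by

$$J(x,z)=(\nabla f(x)-\nabla f(z))^t(x-z).$$

This quantity is symmetric, and is unchanged when a linear function is added to $f$. We use three standard facts [21, §§4.1–4.2].

**(F1)** If $s=\|d\|_x<1$, then $x+d$ lies in the domain, and

$$(1-s)^2\nabla^2f(x)\preceq\nabla^2f(x+d)\preceq(1-s)^{-2}\nabla^2f(x),$$

$$\|\nabla f(x+d)-\nabla f(x)-\nabla^2f(x)d\|_x^*\le\frac{s^2}{1-s},\qquad J(x+d,x)\le\frac{s^2}{1-s}.$$

**(F2)** $J(x,z)\ge s^2/(1+s)$, both for $s=\|z-x\|_x$ and for $s=\|\nabla f(z)-\nabla f(x)\|_x^*$. The second form is the first applied to the Legendre transform, which is self-concordant [22, §2.4].

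**(F3)** $x(\rho)$ is a $\nu\rho$-solution.

*Lemma 2.1:* Let $\Delta\ge1$ and $J(x,z)\le\Delta$. Then:

a) $\|z-x\|_x\le2\Delta$ and $\|\nabla f(z)-\nabla f(x)\|_x^*\le2\Delta$;

b) if $J(y,x)\le1$, then $J(y,z)\le10\Delta$;

c) $\nabla^2f(z)\preceq(40\Delta)^2\nabla^2f(x)$.

*Proof:* The inequality $s^2/(1+s)\le\Delta$ gives $s\le\Delta+\sqrt\Delta$, hence a). For b), expand

$$J(y,z)=J(y,x)+J(x,z)+(\nabla f(y)-\nabla f(x))^t(x-z)+(\nabla f(x)-\nabla f(z))^t(y-x).$$

By a), each of the last two terms is at most $4\Delta$. For c), let $\|u\|_x=\frac12$. Then $J(x\pm u,x)\le1$ by (F1), so b) and a) give $\|x\pm u-z\|_z\le20\Delta$. Hence $\|u\|_z\le20\Delta$. ■

*Lemma 2.2:* Under Assumption 2.1, $J(x^0,x(\rho_0))\le1$. Let $t\ge1$ and $\rho^+=\rho/(1+t/\sqrt\nu)$. If $J(x,x(\rho))\le1$, then $x$ is a $3\nu\rho$-solution and $J(x,x(\rho^+))\le10t^2$.

*Proof:* With $s=\|x(\rho_0)-x^0\|_{x^0}$, we have $s^2/(1+s)\le J(x^0,x(\rho_0))\le s/2$. Thus $s\le1$, which gives the first claim.

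Since $c=-\rho\nabla F(x(\rho))$, Lemma 2.1 a) gives $c^t(x-x(\rho))\le2\sqrt\nu\rho$. The second claim follows from (F3).

Differentiating the optimality condition gives $\frac{d}{d\rho}c^tx(\rho)=(\|\nabla F(x(\rho))\|^*_{x(\rho)})^2\le\nu$. Therefore

$$J(x(\rho),x(\rho^+))=\Big(\frac1{\rho^+}-\frac1\rho\Big)c^t\big(x(\rho)-x(\rho^+)\big)\le\nu\frac{(\rho-\rho^+)^2}{\rho\rho^+}\le t^2,$$

and Lemma 2.1 b) concludes. ■

### C. Terminology

An *iterate* is a point at which derivatives are requested. A *product* is the evaluation of $\nabla^2f(x)v$ for one vector $v$, so a full Hessian counts as $n$ products. A *query* is a gradient or a product. A *round* is a batch of queries chosen before any of them is answered.

*Operations* are exact arithmetic operations, comparisons and square roots performed outside the queries. The notation $\tilde{\mathcal O}$ hides powers of $\log n$ in our bounds.

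## III. Regularized inexact extrapolations

Let $f$ be self-concordant with minimizer $x^*$. Suppose that we know $x_0$ and $\Delta\ge1$ with $J(x_0,x^*)\le\Delta$. We describe a procedure, called a *sweep*, which halves this bound.

### A. The sweep

Put $\bar g=\nabla f(x_0)$. We loosely follow the trajectory $\nabla f(x)=\tau\bar g$ from $\tau=1$ to $\tau=\frac14$. This is the residual parametrization of [6], whose global complexity with exact Newton steps is studied in [7]. The parameters, which we have not tuned, are

$$\beta=\frac1{100},\qquad\delta=\frac\beta{\sqrt\Delta},\qquad\sigma=\frac{10^{-9}}\Delta .$$

The state is $(x_k,\tau_k,e_k)$, with $\tau_0=1$ and $e_0=0$. It defines $r_k$ through

$$\nabla f(x_k)=\tau_k\bar g+e_k+r_k. \tag{3}$$

The vector $r_k$ is a small error which is corrected at once, while $e_k$ is the error carried forward. Step $k$ solves two systems with the same matrix, up to residuals $z$ and $z'$:

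$$\begin{aligned}\textbf{pred}\qquad&(H_k+\sigma P_k)u=-(e_k+\delta\bar g)+z,\\ \textbf{corr}\qquad&(H_k+\sigma P_k)v=-r_k+z'.\end{aligned}$$

It then sets $\alpha=\min(1,\beta/\|u\|_{H_k})$, $d=\alpha u+v$ and

$$x_{k+1}=x_k+d,\qquad\tau_{k+1}=\tau_k-\alpha\delta,\qquad e_{k+1}=(1-\alpha)e_k-\sigma P_kd. \tag{4}$$

The step is *full* if $\alpha=1$ and *damped* otherwise. The sweep stops as soon as $\tau_k\le\frac14$. Hence $\tau_k\ge\frac15$ throughout, and there are at most $1/\delta$ full steps.

Step $k$ is *admissible* if $H_k$ and $P_k$ are symmetric and, with $P_{-1}=H_0$:

- **(H)** $0.99\,\nabla^2f(x_k)\preceq H_k\preceq1.01\,\nabla^2f(x_k)$;
- **(P)** $P_{k-1}\preceq P_k\preceq3(H_0+\dots+H_k)$;
- **(R)** $\|z\|_{H_k^{-1}}\le\beta/100$ and $\|z'\|_{H_k^{-1}}\le\beta/100$.

*Remark 3.1:* A full step is an approximate proximal step in the metric $\sigma P_k$. Proximal terms have been used before to reduce the frequency of preconditioner updates in interior methods [2]. Our bounds depend on taking the accumulated Hessians as the proximal metric.

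### B. One step

Define $E_0=0$ and $E_k=e_k^t(\sigma P_{k-1})^{-1}e_k$ for $k\ge1$.

*Lemma 3.1:* Let $\|r_k\|_{x_k}^*\le\beta/8$ and let steps $0,\dots,k$ be admissible. Then $\|d\|_{x_k}\le1.15\beta$, $\|r_{k+1}\|^*_{x_{k+1}}\le\beta/8$, and

$$E_{k+1}\le E_k-2\delta\,\bar g^td+\begin{cases}\beta^2/32&\text{for a full step,}\\-\frac34\beta^2&\text{for a damped step.}\end{cases} \tag{5}$$

*Proof:* Write $H=H_k$, $M=\sigma P_k$ and $\tilde r=r_k-\alpha z-z'$. Then

$$(H+M)d=-\alpha(e_k+\delta\bar g)-\tilde r. \tag{6}$$

By (H) and (R), $\|\tilde r\|_{H^{-1}}\le\beta/4$ and $\|v\|_H\le\|r_k-z'\|_{H^{-1}}\le0.14\beta$. Hence $s=\|d\|_{x_k}\le1.15\beta$. In a damped step, we also have $\|d\|_H\ge\frac34\beta$.

Eqs.(3), (4) and (6) give

$$r_{k+1}=\nabla f(x_k+d)-\nabla f(x_k)-Hd+\alpha z+z'.$$

By (F1), (H) and (R),

$$\|r_{k+1}\|^*_{x_{k+1}}\le\frac1{1-s}\Big(\frac{s^2}{1-s}+0.01s+0.021\beta\Big)\le\frac\beta8 .$$

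Since $P_k\succeq P_{k-1}$, we have $\|e_k\|_{M^{-1}}^2\le E_k$. The vector $e_{k+1}$ is a convex combination of $e_k$ and $-Md/\alpha$, so

$$E_{k+1}\le(1-\alpha)E_k+\|d\|_M^2/\alpha .$$

Multiply Eq.(6) by $2d^t$ and use $-2\alpha e_k^td\le\alpha^2E_k+\|d\|_M^2$. This gives

$$\|d\|_M^2\le\alpha^2E_k-2\alpha\delta\,\bar g^td-2\|d\|_H\big(\|d\|_H-\beta/4\big).$$

Combining the last two inequalities,

$$E_{k+1}\le E_k-2\delta\,\bar g^td-\frac2\alpha\|d\|_H\big(\|d\|_H-\beta/4\big).$$

The last term is at most $\beta^2/32$ if $\alpha=1$. It is at most $-\frac34\beta^2$ if $\|d\|_H\ge\frac34\beta$. ■

### C. The whole sweep

The error $e_k$ is controlled only in the norm dual to the accumulated Hessians. This suffices, because it is only paired with differences of points which have moderate length for each of those Hessians.

*Theorem 3.2:* Suppose that steps $0,\dots,k-1$ have been performed and are admissible. Let $Z_k=\{x^*,x_0,\dots,x_k\}$. Then

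$$k\le6/\delta=600\sqrt\Delta,\qquad E_k\le4\delta\Delta,\qquad J(y,y')\le2\Delta\quad\text{for all }y,y'\in Z_k .$$

If $\tau_k\le\frac14$, then $J(x_k,x^*)\le\Delta/2$. In particular, a sweep of admissible steps halves the bound on $J$ within $600\sqrt\Delta$ steps.

*Proof:* Since $r_0=0$, Lemma 3.1 applies to every step. We use induction on $k$, the case $k=0$ being clear.

Assume the claims for $k-1$. Then $k\le7/\delta$. Since $J(x_k,x_{k-1})\le1$, Lemma 2.1 b) gives the provisional bound $J\le20\Delta$ on $Z_k$. By Lemma 2.1 a), for $y\in Z_k$ and $i,j\le k$,

$$\|y-x_i\|_{x_i}\le40\Delta,\qquad\|y-x_i\|_{x_j}\le80\Delta .$$

Consequently $|r_i^t(y-x_i)|\le\Delta/20$. For $i\ge1$, (H) and (P) give

$$\|y-x_i\|_{P_{i-1}}^2\le3\cdot\frac7\delta\cdot1.01\,(80\Delta)^2\le1.4\cdot10^5\,\frac{\Delta^2}\delta. \tag{7}$$

Define

$$\mu=\frac\Delta{20}+\max_{i\le k,\ y\in Z_k}|e_i^t(y-x_i)|,\qquad a_i=\bar g^t(x_i-x^*).$$

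Then $|(e_i+r_i)^t(y-x_i)|\le\mu$, and $a_0=J(x_0,x^*)\le\Delta$. By Eq.(3),

$$0\le J(x_i,x^*)\le\tau_ia_i+\mu, \tag{8}$$

so $a_i\ge-5\mu$.

Let $N_i$ be the number of damped steps before $x_i$. Summing Eq.(5) and using $\beta^2/\delta=\delta\Delta$, we obtain

$$E_i+\tfrac34\beta^2N_i\le2\delta\big(\tfrac{65}{64}\Delta-a_i\big). \tag{9}$$

Thus $a_i\le\frac{65}{64}\Delta$. Since $\Delta\le20\mu$, we also get $E_i\le52\delta\mu$. The Cauchy–Schwarz inequality and Eq.(7) now give, for $i\ge1$,

$$|e_i^t(y-x_i)|^2\le\sigma E_i\|y-x_i\|^2_{P_{i-1}}\le0.0073\,\mu\Delta\le\mu^2/4 .$$

As $e_0=0$, it follows that $\mu\le\Delta/20+\mu/2$, that is, $\mu\le\Delta/10$.

Hence $-\frac12\Delta\le a_i\le\frac{65}{64}\Delta$. By Eq.(3),

$$J(x_i,x_j)\le(\tau_i-\tau_j)(a_i-a_j)+2\mu\le\tfrac{97}{64}\Delta+\tfrac15\Delta\le2\Delta .$$

Eq.(8) gives $J(x_i,x^*)\le(\frac{65}{64}\tau_i+\frac1{10})\Delta$. This is always at most $2\Delta$, and at most $\Delta/2$ when $\tau_i\le\frac14$. Finally, Eq.(9) gives $E_k\le4\delta\Delta$ and $N_k\le5/\delta$. Adding the full steps, $k\le6/\delta$. ■

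We record a consequence. Let $\Lambda=2\cdot10^7\Delta^{5/2}$, and let $P$ satisfy $H_0\preceq P\preceq3.03\sum_{j\le k}\nabla^2f(x_j)$. By Theorem 3.2 and Lemma 2.1 c),

$$\Lambda^{-1}H\preceq P\preceq\Lambda H \tag{10}$$

for every $H$ which satisfies (H) at one of the points $x_0,\dots,x_k$.

## IV. Computing the extrapolations

### A. Updating the preconditioner

A sweep begins by forming and factorizing $P_0=H_0$. Suppose that, at some iterate, we have computed $HV$, where the columns of $V$ are a basis of a subspace $\mathcal V$. We then replace $P$ by

$$P^+=P+\hat H,\qquad\hat H=HV(V^tHV)^{-1}V^tH. \tag{11}$$

The Woodbury formula updates $P^{-1}$ in $\mathcal O(n^2\dim\mathcal V)$ operations.

The matrix $\hat H$ is the Nyström approximation of $H$; see [9]. Building preconditioners from solver iterates appears in [5], [19], [25]. Bounding the work by the determinant of an accumulated matrix is familiar from online optimization [12].

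*Lemma 4.1:* We have $0\preceq\hat H\preceq H$. If $w^tHw\ge\theta\,w^tPw$ on a $j$-dimensional subspace of $\mathcal V$, with $\theta>0$, then $\det P^+\ge(1+\theta)^j\det P$.

*Proof:* Minimizing a quadratic gives

$$y^t(H-\hat H)y=\min_{w\in\mathcal V}\|y-w\|_H^2. \tag{12}$$

This proves the first claim, and shows that the forms $H$ and $\hat H$ agree on $\mathcal V$. By the Courant–Fischer theorem, $P^{-1}\hat H$ has $j$ eigenvalues at least $\theta$. The others are nonnegative. ■

### B. Inexact solutions

We solve $(H+\sigma P)y=b$ by the minimal residual method preconditioned by $P$. Its $N$-th approximation minimizes $\|(H+\sigma P)y-b\|_{P^{-1}}$ over

$$\mathcal K_N=\operatorname{span}\{(P^{-1}H)^iP^{-1}b:0\le i<N\}.$$

This takes $N$ products, which determine $H$ on $\mathcal K_N$, and $\mathcal O(Nn^2)$ operations. We stop at the first $N$ for which the residual norm is at most $\zeta\|b\|_{P^{-1}}$, where $0<\zeta<1$. Always $N\le n$.

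The next lemma is the usual argument for outlying eigenvalues [1], applied only to those which the solver has seen.

*Lemma 4.2:* Let $\ell=\lceil\sqrt{1+3/\sigma}\,\log(2/\zeta)\rceil$. Then $N\le\ell+j$, where $j$ is the dimension of a subspace of $\mathcal K_N$ on which $w^tHw>3w^tPw$ for all $w\ne0$.

*Proof:* Change variables so that $P=I$. Let $\bar H$ be the compression of $H$ to $\mathcal K_N$, and let $\theta_1,\dots,\theta_j$ be its eigenvalues above $3$. Their eigenvectors span the required subspace.

A shifted Chebyshev polynomial $C$ of degree $\ell$ satisfies $C(-\sigma)=1$ and $|C|\le\zeta$ on $[0,3]$. Put

$$\pi(\lambda)=C(\lambda)\prod_{i=1}^j\frac{\theta_i-\lambda}{\theta_i+\sigma}.$$

Then $\pi(-\sigma)=1$ and $\|\pi(\bar H)\|\le\zeta$. Suppose that $\ell+j\le N-1$. Then $\pi(H)b=\pi(\bar H)b$, and this vector is the residual of a point of $\mathcal K_{N-1}$. The method would have stopped earlier, a contradiction. ■

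### C. Overall complexity

*Theorem 4.3:* Let $f$ be self-concordant with minimizer $x^*$, and let $x_0$ and $\Delta\ge1$ be given with $J(x_0,x^*)\le\Delta$. A deterministic method finds $x$ with $J(x,x^*)\le1$ using $\mathcal O(\sqrt\Delta)$ iterates, $\mathcal O((n+\Delta)\log^22\Delta)$ products and $\mathcal O(n^2(n+\Delta)\log^22\Delta)$ operations.

*Proof:* Consider one sweep, with $H_k=\nabla^2f(x_k)$. At each step, solve the two systems with $\zeta=10^{-4}/\Lambda$. Obtain $P_{k+1}$ from Eq.(11), with $\mathcal V$ the sum of the two Krylov spaces. Lemma 4.1 gives (P).

We check (R) by induction. Theorem 3.2, Lemmas 2.1 a) and 3.1, and Eq.(10) give

$$\|e_k\|_{P_k^{-1}}^2\le\sigma E_k\le1,\qquad\|\delta\bar g\|_{P_k^{-1}}\le3\delta\Delta,\qquad\|r_k\|_{P_k^{-1}}\le\sqrt\Lambda .$$

Both right hand sides therefore have $P_k^{-1}$-norm at most $\sqrt\Lambda$. By Eq.(10), the residuals have $H_k^{-1}$-norm at most $\zeta\Lambda=\beta/100$.

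Let $j_k$ be the larger of the two values of $j$ in Lemma 4.2. Step $k$ uses at most $2(\ell+j_k)$ products and multiplies $\det P$ by at least $4^{j_k}$. Since $H_0\preceq P\preceq\Lambda H_0$ throughout,

$$\sum_kj_k\le n\log_4\Lambda .$$

There are $\mathcal O(\sqrt\Delta)$ steps, and $\ell=\mathcal O(\sqrt\Delta\log2\Delta)$. Including the $n$ products for $H_0$, the sweep uses $\mathcal O((n+\Delta)\log2\Delta)$ products. Its operations, including the factorization of $H_0$, are bounded by $n^2$ times this quantity.

It remains to perform sweeps with the bounds $\Delta,\Delta/2,\dots$ as long as these exceed $1$. Their numbers of iterates are bounded by a geometric series. ■

*Theorem 4.4:* Under Assumption 2.1, a deterministic method finds an $\epsilon$-solution of Eq.(1) using

- $\mathcal O(\sqrt\nu L)$ iterates, with one gradient each;
- $\mathcal O(Q)$ products, where $Q=(n+\sqrt{n\nu})\,L\log^2(2\min(n,\nu))$;
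- $\mathcal O(n^2Q)$ operations.

*Proof:* Let $t=\sqrt{\min(n,\nu)}$. Repeatedly divide $\rho$ by $1+t/\sqrt\nu$ and apply Theorem 4.3 to $\phi(\cdot,\rho)$ with $\Delta=10t^2$. Lemma 2.2 shows that this bound is valid, and that $\mathcal O(\sqrt\nu L/t)$ sub-problems suffice. Each takes $\mathcal O(t)$ iterates and $\mathcal O(n\log^22t)$ products. Finally, $n\sqrt\nu/t=\max(n,\sqrt{n\nu})$. ■

### D. Implementation with gradients only

*Corollary 4.5:* Suppose in addition that a bound on the norms of $\nabla^2F(x^0)$ and of its inverse is known. Then an $\epsilon$-solution is found deterministically with $\mathcal O(Q)$ gradients, no products, and $\mathcal O(n^2Q)$ operations.

*Proof:* We simulate exact products with a matrix satisfying (H). At an iterate $x$, let $P$ satisfy Eq.(10) with $H=\nabla^2f(x)$. Orthonormalize the requested vectors with respect to $P$ as they arrive, obtaining $v_1,\dots,v_N$. With $\eta=1/(300\sqrt n\Lambda^{5/2})$, compute

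$$w_i=\frac{\nabla f(x+\eta v_i)-\nabla f(x)}\eta,\qquad\tilde w_i=w_i+\sum_{l<i}(v_i^tw_l-v_l^tw_i)Pv_l .$$

Use $\tilde w_i$ as the product with $v_i$, and extend by linearity. By (F1) and Eq.(10), $\|w_i-\nabla^2f(x)v_i\|_{P^{-1}}\le2\eta\Lambda^{3/2}$.

Complete the $v_i$ to a $P$-orthonormal basis. Define a symmetric $\tilde H$ by $v_l^t\tilde Hv_i=v_l^tw_i$ for $i\le N$ and $l\ge i$, and let it agree with $\nabla^2f(x)$ on the remaining diagonal block. Then $\tilde Hv_i=\tilde w_i$ for $i\le N$, so the computation is an exact run on $\tilde H$. In this basis, $\tilde H-\nabla^2f(x)$ has Frobenius norm at most $2\sqrt{2n}\,\eta\Lambda^{3/2}\le0.01/\Lambda$. Hence $\tilde H$ satisfies (H), which is all that the proof of Theorem 4.3 requires of $H_k$.

Within a sweep, take $P=P_k$. To form $H_0$, take for $P$ the matrix $H_0$ of the previous sweep, with that sweep's $\Lambda$. In the very first sweep, take $P=I$ and the assumed bound for $\Lambda$. ■

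## V. Block variants

The products above are sequential. We now find the large eigenvalues in blocks, by the randomized power method [11]. In this section, $H_k=\nabla^2f(x_k)$, drawing a Gaussian number counts as an operation, and $\omega\in(2,3]$ is such that $n\times n$ matrices can be multiplied in $\mathcal O(n^\omega)$ operations.

### A. Probing the Hessian

Before the two solves of step $k$, we perform a *probe*, with $H=H_k$ and the current $P$. Let $\Gamma=n^8\sqrt\Lambda$ and $p=\lceil\log_22\Gamma\rceil$. Let $G_q$ consist of the first $q$ terms of a fresh sequence of independent $N(0,H_0^{-1})$ vectors.

For $q=1,2,4,\dots$, capped at $n$, form $V_q=(P^{-1}H)^pG_q$. Stop when $q=n$ or when $V_q^t(H-\frac14P)V_q$ is not positive definite. Then apply Eq.(11) with $V=V_q$, and use the result as $P_k$.

*Lemma 5.1:* Conditionally on the past, $H_k\preceq3P_k$ with probability at least $1-2/n$.

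*Proof:* Change variables so that $H_0=I$, whence $I\preceq P\preceq\Lambda I$. Let $B=P^{-1/2}HP^{-1/2}$, and let the columns of $U_i$ be its $i$ leading orthonormal eigenvectors.

The square matrix $U_i^tP^{1/2}G_i$ has independent Gaussian columns with covariance at least $I$. Its least singular value is thus below $s$ with probability at most $i^{3/2}s$. Indeed, for a standard Gaussian matrix this event forces some column to lie within $\sqrt i\,s$ of the span of the others. Also, $\|G_n\|>n^4$ has probability at most $n^{-6}$ by Markov's inequality. Taking $s=n^{-4}$, we have with probability at least $1-2/n$

$$\|U_i^ty\|\ge\|y\|/\Gamma\qquad\text{for all }i\le n\text{ and }y\in\operatorname{range}(P^{1/2}G_i). \tag{13}$$

Assume Eq.(13), and let $j$ be the number of eigenvalues of $B$ which are at least $1$. The claim is clear if $j=0$. Note that $P^{1/2}V_q=B^pP^{1/2}G_q$.

Let $q\le j$ and $w=B^py$, with $y\in\operatorname{range}(P^{1/2}G_q)$. Then $\|w\|\ge\|y\|/\Gamma$. The component of $w$ on the eigenvalues below $\frac12$ has norm at most $2^{-p}\|y\|\le\|w\|/2$. Hence $w^tBw\ge\frac38\|w\|^2$, and the tested matrix is positive definite. The probe therefore ends with $q\ge j$.

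Now split any vector as $u=u_0+u_1$, where $u_0$ is its component on the eigenvalues at least $2$. By Eq.(13), some $y\in\operatorname{range}(P^{1/2}G_j)$ satisfies

$$U_jU_j^ty=B^{-p}u_0,\qquad\|y\|\le\Gamma2^{-p}\|u_0\|\le\|u_0\|/2 .$$

Then $B^py=u_0+w_1$, where $w_1$ lies on the eigenvalues below $1$ and $\|w_1\|\le\|u_0\|/2$. Thus

$$\|u-B^py\|_B^2\le2\|u_1-w_1\|^2\le3\|u\|^2 .$$

By Eq.(12), $H-\hat H\preceq3P$, and so $H\preceq3(P+\hat H)$. ■

### B. Rounds, products and operations

*Theorem 5.2:* Let Assumption 2.1 hold and let $1\le t\le\sqrt{\min(n,\nu)}$. A randomized method finds an $\epsilon$-solution with probability one. It uses $\mathcal O(\sqrt\nu L)$ iterates and $\tilde{\mathcal O}(\sqrt\nu\,nL/t)$ products. Its expected number of rounds is $\tilde{\mathcal O}(\sqrt\nu\,tL)$, and its expected number of operations is

$$\tilde{\mathcal O}\Big(\sqrt\nu\,n^2\big(t+(n/t)^{\omega-2}\big)L\Big). \tag{14}$$

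If the Hessian is supplied as a dense matrix at each iterate, Eq.(14) also covers the products.

*Proof:* Use the outer loop of Theorem 4.4 with this $t$, and add a probe to each step. Each Hessian now contributes twice to $P$, so (P) still holds. Correctness follows as before.

Consider one of the $\tilde{\mathcal O}(\sqrt\nu L/t)$ sweeps. It has $K=\mathcal O(t)$ steps, and $\ell=\tilde{\mathcal O}(t)$. Suppose that probe $k$ ends with $q_k>1$ columns. The preceding block had at least $q_k/2$ columns and passed the test. By Lemma 4.1, $\det P$ grows by a factor at least $(5/4)^{q_k/2}$. Hence $\sum_kq_k\le K+\mathcal O(n\log\Lambda)=\tilde{\mathcal O}(n)$.

A probe takes $\tilde{\mathcal O}(q_k)$ products in $\tilde{\mathcal O}(1)$ rounds. Splitting the matrices into $q_k\times q_k$ blocks, it costs $\tilde{\mathcal O}(n^2q_k^{\omega-2})$ operations, dense products included. By concavity,

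$$\sum_kq_k^{\omega-2}\le K^{3-\omega}\Big(\sum_kq_k\Big)^{\omega-2}=\tilde{\mathcal O}\big(t(n/t)^{\omega-2}\big).$$

Forming and factorizing $H_0$ takes one round, $n$ products and $\mathcal O(n^\omega)$ operations, which is within these bounds.

The solves use $\tilde{\mathcal O}(n+t^2)=\tilde{\mathcal O}(n)$ products in total, as in Theorem 4.3. When $H_k\preceq3P_k$, Lemma 4.2 gives $N\le\ell$, and otherwise $N\le n$. By Lemma 5.1, each solve has expected length at most $\ell+2$. The solves of the sweep thus take an expected $\tilde{\mathcal O}(t^2)$ rounds and $\tilde{\mathcal O}(t^2n^2)$ operations. Multiplying by the number of sweeps completes the proof. ■

*Corollary 5.3:* If moreover $\nu=\Theta(n)$, the expected number of operations can be made $\tilde{\mathcal O}(n^{7/2-1/(\omega-1)}L)$.

*Proof:* Take $t$ of order $n^{(\omega-2)/(\omega-1)}$, which is at most $\sqrt n$. ■

This exponent is smaller than Newton's $\omega+\frac12$ by $(\omega-2)^2/(\omega-1)$. As $\omega$ approaches the value $9/4$ quoted in [23], it tends to $2.7$, against $2.75$.

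## VI. Lower bounds

A *black-box* method knows $c,\nu,x^0,\rho_0,\epsilon$, and learns about $F$ only by evaluation. At a point outside $X$, it is told only that the point is infeasible. We use the resisting oracle technique of Nemirovski and Yudin [20]. Part b) below is their classical argument for quadratics.

*Proposition 6.1:* There is a constant $c_0>0$ for which the following holds. For every deterministic black-box method which solves all problems satisfying Assumption 2.1, and all $n$ and $\nu$, there are instances with $L=\mathcal O(\log2\nu)$ on which it needs, respectively:

a) at least $c_0\min(\sqrt\nu,n)-2$ distinct points, even if it receives all derivatives at each point;

b) at least $\lfloor n/3\rfloor-1$ queries, even if each also returns the value of $F$.

*Proof:* Let $v_1,\dots,v_T$ be orthonormal, with $T\ge2$. Write $y_i=v_i^tx$ and $x_\perp=x-\sum_iy_iv_i$. Take $c=-v_1$ and $x^0=0$. We count the output of the method as one more query.

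a) Let $\psi(s)=s-\log(1+s)$. The function $\psi(q-p)+\psi(q+p)$ is self-concordant on $|p|<1+q$. It equals $p^2+q^2+R(p,q)$, where $R$ vanishes to third order at the origin. Subtract from it $R$ times a smooth cutoff, equal to $1$ near the origin and scaled to a disc of radius $r$. This changes the Hessian by $\mathcal O(r)$. For small $r$, we obtain a convex function $b\ge0$ with positive definite Hessians, equal to $p^2+q^2$ near the origin. By compactness of the disc, $\kappa b$ is self-concordant for some constant $\kappa\ge1$. Define

$$h=\kappa\Big(y_1^2+y_T^2+2\|x_\perp\|^2+\sum_{i<T}b(y_i,y_{i+1})\Big),\qquad D=12\kappa T^2,\qquad F_1=-D\log(D-h).$$

Put $w=D/(D-h)\ge1$. Along any line,

$$F_1'=wh',\qquad F_1''=wh''+\frac{w^2h'^2}D,\qquad F_1'''=wh'''+\frac{3w^2h'h''}D+\frac{2w^3h'^3}{D^2}.$$

Hence $F_1'^2\le DF_1''$ and $|F_1'''|\le7(F_1'')^{3/2}$. So $F=13F_1$ is a $13D$-barrier for the bounded set $\{h<D\}$. Since $\nabla F(0)=0$ and $\nabla^2F(0)=52\kappa I$, Assumption 2.1 holds with $\rho_0=1$. Take $\epsilon=1$, and the largest $T$ with $13D\le\nu$ and $2T\le n$. If this $T$ is below $2$, the claim is trivial for small $c_0$.

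When the $k$-th point is submitted, with $k<T$, choose $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to all points submitted so far. At that point $y_{k+1}=\dots=y_T=0$, so in a neighborhood of it $h$ depends only on $v_1,\dots,v_{k+1}$. The answers are therefore consistent with all later choices.

A method which evaluates at most $T-2$ points thus outputs a point with $y_T=0$. If this point is feasible, it has $y_1\le T-1$. But the point with all $y_i=2T$ and $x_\perp=0$ has $h<D$, so the output is not a $1$-solution.

b) Let $T=\lfloor n/3\rfloor$, which we may assume is at least $2$. Take the $1$-barrier $F=-\log(1-x^tAx)$, where

$$x^tAx=T\sum_{i<T}(y_i-y_{i+1})^2+y_T^2+\|x_\perp\|^2,$$

with $\rho_0=2$ and $\epsilon=0.4$. We have $c^tA^{-1}c=1+s$ with $s=(T-1)/T$, so Assumption 2.1 holds.

A query at $x$ in the direction $u$ is determined by $Ax$ and $Au$. Choose $v_{k+1}$ orthogonal to $v_1,\dots,v_k$ and to the vectors of the first $k$ queries. As in a), the answers are consistent, and after at most $T-2$ queries the output has $y_T=0$. The largest feasible $y_1$ is $\sqrt{1+s}$, but only $\sqrt s$ when $y_T=0$. The difference exceeds $0.4$. ■

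## VII. Illustration: the log barrier

Let $X=\{x:g_i(x)<0,\ i=1,\dots,m\}$, with convex $g_i$ and $m\le n$. The barrier $F=-\sum_i\log(-g_i)$ has the Hessian

$$\nabla^2F=\sum_i\frac{\nabla^2g_i}{|g_i|}+\sum_i\frac{\nabla g_i\nabla g_i^t}{g_i^2}. \tag{15}$$

When $F$ is self-concordant, it is an $m$-barrier. This covers convex quadratic constraints, provided $X$ contains no line.

*Corollary 7.1:* Let Assumption 2.1 hold for this barrier, with $\nu=m\le n$. An $\epsilon$-solution is found deterministically with $\mathcal O(\sqrt mL)$ evaluations of the constraints, of their Jacobian and of a Lagrangian Hessian, and with $\tilde{\mathcal O}(n^3L)$ further operations. For quadratic constraints with $Z$ nonzero coefficients, the total is $\tilde{\mathcal O}((\sqrt m\,Z+n^3)L)$.

*Proof:* The first sum in Eq.(15) is a Lagrangian Hessian. Once it and the Jacobian are stored, a product costs $\mathcal O(n^2)$, without forming the second sum. For quadratic constraints, one evaluation costs $\mathcal O(Z+n^2)$. Apply Theorem 4.4. ■

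With classical matrix multiplication, Newton path following costs $\sqrt m\,(Z+n^3)$ per digit on these quadratic problems, and cutting planes cost about $nZ+n^3$. For $m=n$ and $Z=n^{5/2}$, both bounds are $n^{3.5}$, while ours is $\tilde{\mathcal O}(n^3)$.

## VIII. Conclusion and future work

The saving of partial updating does not require the Hessian to change in few directions. Self-concordance suffices, provided the Newton systems are regularized by the accumulated Hessians and the resulting error is carried forward. Table I compares the black-box methods.

TABLE I. COST PER DIGIT FOR $\nu=\Theta(n)$, UP TO LOGARITHMS

| method | iterates | queries | rounds | operations |
|---|---|---|---|---|
| Newton path following [22] | $\sqrt n$ | $n^{3/2}$ | $\sqrt n$ | $n^{\omega+1/2}$ |
| cutting planes [14], [18] (randomized, separation oracle) | $n$ | $n$ | $n$ | $n^3$ |
| Vladu [25] (strongly self-concordant barrier) | $n$ | $n$ | $n$ | $n^3$ |
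| Theorem 4.4 (deterministic) | $\sqrt n$ | $n$ | $n$ | $n^3$ |
| Theorem 5.2 (randomized, $1\le t\le\sqrt{\min(n,\nu)}$) | $\sqrt n$ | $n^{3/2}/t$ | $t\sqrt n$ | $n^{5/2}(t+(n/t)^{\omega-2})$ |

Our lower bounds concern deterministic methods and do not address the factor $L$. We do not know whether the trade-off of Theorem 5.2 is optimal. For $\nu\gg n$, cutting planes use fewer queries than we do, and we do not know whether $\sqrt{n\nu}$ queries are needed when only $\mathcal O(\sqrt\nu)$ iterates are allowed. Finally, the constants are large and the analysis assumes exact arithmetic, so a practical version will require an adaptive choice of $\sigma$ and a study of rounding errors.

## References

[1] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numerische Mathematik*, 48:499–523, 1986.

[2] S. Cipolla and J. Gondzio. Proximal stabilized interior point methods and low-frequency-update preconditioning techniques. *Journal of Optimization Theory and Applications*, 197, 2023.

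[3] M. B. Cohen, Y. T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68(1), 2021.

[4] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. arXiv:2212.00781, 2022. (Global rates for Hessian reuse under a Lipschitz Hessian assumption.)

[5] J. Dunagan and N. J. A. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. In *STOC*, 2007.

[6] J.-P. Dussault. Improved asymptotic analysis for SUMT methods. In *Proceedings of the Federated Conference on Computer Science and Information Systems*, pages 247–253, 2011.

[7] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[8] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. SIAM, 1990.

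[9] Z. Frangella, J. A. Tropp, and M. Udell. Randomized Nyström preconditioning. *SIAM Journal on Matrix Analysis and Applications*, 44(2), 2023.

[10] C. C. Gonzaga. An algorithm for solving linear programming problems in $O(n^3L)$ operations. In *Progress in Mathematical Programming*. Springer, 1989.

[11] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2):217–288, 2011.

[12] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69:169–192, 2007.

[13] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan, and Z. Song. A faster interior point method for semidefinite programming. In *FOCS*, 2020.

[14] H. Jiang, Y. T. Lee, Z. Song, and S. C.-W. Wong. An improved cutting plane method for convex optimization, convex-concave games, and its applications. In *STOC*, 2020.

[15] S. Jiang, B. Natura, and O. Weinstein. A faster interior-point method for sum-of-squares optimization. arXiv:2202.08489, 2022.

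[16] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[17] A. Laddha, Y. T. Lee, and S. Vempala. Strong self-concordance and sampling. In *STOC*, 2020.

[18] Y. T. Lee, A. Sidford, and S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. In *FOCS*, 2015.

[19] J. L. Morales and J. Nocedal. Automatic preconditioning by limited memory quasi-Newton updating. *SIAM Journal on Optimization*, 10(4):1079–1096, 2000.

[20] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[21] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[22] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[23] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

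[24] P. M. Vaidya. An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. *Mathematical Programming*, 47:175–201, 1990.

[25] A. Vladu. Interior point methods with a gradient oracle. In *STOC*, 2023. arXiv:2304.04550.
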